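# Referral-Embedded Crowdfunding with Private Values: A Sharp Homophily Threshold in Stochastic Block Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Civic crowdfunding asks citizens to pay voluntarily for a project from which nobody can be excluded. Chandra, Gujar and Narahari proposed funding such projects with referral and refund bonuses that are offered but never paid. We determine how much must really be paid when values are private. In our model, $n$ agents have independent values from a finite set and the project costs $cn$. The social network is a stochastic block model with known parameters and logarithmic degrees, in which different values have different linking patterns. For all but finitely many $c$ between the lowest and the mean value, the answer is governed by an explicit Kullback–Leibler divergence $\delta^*>0$. If $\delta^*>1$, a provision point mechanism with an *arbitrarily small* bonus budget funds the project with probability tending to one in *every* Bayes–Nash equilibrium. If $\delta^*<1$, expected bonuses of $n^{1-\delta^*+o(1)}$ suffice, and no voluntary mechanism achieves a smaller exponent in *any* equilibrium. For two equally likely values, with link probabilities $a\ln n/n$ within groups and $b\ln n/n$ across them, the threshold is $(a-b)\ln(a/b)=2$. Our mechanism is finite but exponentially large, and we assume there is no collusion and there are no false names.

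## 1 Introduction

Civic crowdfunding platforms collect money from residents for parks, footbridges and similar projects. A campaign that uses referrals runs as follows:

1. *A target is announced*: the requester states the cost of the project, called the provision point.
2. *Agents refer*: those who know of the campaign tell their neighbors in a social network.
3. *Agents contribute*: each informed agent decides what to give.
4. *The campaign is settled*: the project is built if the target is met. Otherwise the money is returned, and a sponsor may add bonuses.

Chandra, Gujar and Narahari [8] call such schemes *Referral-Embedded Provision Point Mechanisms* (REPPM). They aim to fund every project that the whole population values enough, using bonuses that the sponsor never has to pay. Their equilibria take the profile of values as given and have the contributions add up to the target exactly. This leaves open whether the aim can be met by agents who do not know each other's values.

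We answer this question for stochastic block networks. Our starting point is that a referral carries information. People tend to know people like themselves (*homophily*), so the set of agents who refer someone is evidence about her value. We construct a mechanism, REPP-H, that uses this evidence, and we prove a matching lower bound for all voluntary mechanisms.

## 2 Problem Statement, Related Work, Our Contributions

**Problem Statement:** We seek a mechanism that overcomes three obstacles together.

1. CHALLENGE-1: the platform does not know the network and reaches agents only through referrals, which they may withhold.
2. CHALLENGE-2: an agent with a high value can behave like one with a low value and still enjoy the project.
3. CHALLENGE-3: a mechanism with a good equilibrium may also have bad ones.

We ask when this is possible at negligible cost to the sponsor, and what it costs otherwise.

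**Challenges in Using Referrals as Evidence:** An agent pays only if her refusal is likely to stop the project. If everyone has that power, however, a single overcharged agent can stop it too. The evidence is also supplied by the agents themselves, who may shield their neighbors from high prices to protect the project.

**Related Work in Crowdfunding:** Provision point mechanisms were analyzed by Bagnoli and Lipman [4]. Refund bonuses are due to Tabarrok [18] and Zubrickas [20], with sequential versions in [7,10].

With independent private values, Mailath and Postlewaite [14] show that a project whose per capita cost exceeds the lowest value is almost never provided voluntarily in a large population. Xi and Xie [19] identify $\sqrt n$ as the critical cost for dominant strategy mechanisms.

Correlation can reverse this conclusion. Building on Crémer and McLean [9], Kosenok and Severinov [12] obtain efficiency with interim participation constraints, so an agent may have to accept a bet and pay more than her value. Pesendorfer [17] obtains efficiency in a large pollution claims problem with correlated costs. Neeman [16] shows that the impossibility can return when beliefs do not determine values. It is thus known that correlation can help. Our question is how much of it is needed, and how large the bonuses must be, when every agent chooses her own payment.

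**Related Work in Referral Mechanisms and Networks:** In [8] and in diffusion auctions [13], referrals enlarge the pool of participants. Bloch and Olckers [5] elicit what friends know about each other in order to rank them. The stochastic block model is from [11], and its threshold for recovering all communities exactly was found in [1,2]. Our threshold is a different one.

**Our Contributions:** Under the assumptions of Section 3, we prove the following.

- A lower bound on bonuses holds in every equilibrium of every voluntary mechanism, even one that is given the network (Theorem 1).
- REPP-H matches the exponent of this bound in all of its equilibria. Above the threshold, any positive budget is enough (Theorem 2 and Corollary 1).

As a consequence, connectivity, the network condition used in [8], is neither necessary nor sufficient for funding with negligible bonuses.

We borrow three ideas. The lower bound extends the information rent argument of [14]. Scoring an agent's report against a neighbor's is peer prediction [15], here with the quadratic rule [6]. Bad equilibria are removed by the device of Abreu and Matsushima [3], who collect many reports and penalize the first inconsistent one. We adapt it to agents who control who participates, may refuse to pay, and cannot be fined.

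Section 3 gives the model and Section 4 the lower bound. Section 5 presents REPP-H, Section 6 derives the threshold, and Section 7 concludes.

## 3 Notation, Setup, and Assumptions

**Notation:** The agents are $N=\{1,\dots,n\}$ and the provision point is $h^0=cn$. Agent $i$ has value $\theta_i$, has neighbors $N_i$ in a graph $G$, and contributes $x_i$. We write $\vartheta_N=\sum_i\theta_i$ and $\chi=\sum_i x_i$. The parameters $c,K,\pi,v,Q$ are fixed as $n\to\infty$.

ASSUMPTION-1: Each agent independently belongs to class $z_i=k\in\{1,\dots,K\}$ with probability $\pi_k>0$. Her value is $\theta_i=v_{z_i}$, where $0<v_1\le\dots\le v_K$. Agents are risk neutral with quasi-linear utility.

ASSUMPTION-2: Given the classes, edges are independent. Agents of classes $k$ and $l$ are linked with probability $p_{kl}=Q_{kl}\ln n/n$, where $Q$ is symmetric with positive entries.

ASSUMPTION-3: The parameters and $n$ are common knowledge. Agent $i$ privately knows only $I_i=(z_i,N_i)$. Initially only agent 1 is aware of the campaign. An aware agent can costlessly refer any set $M_i\subseteq N_i$. The platform commits to its rules and can keep messages sealed. Agents do not collude or use false names.

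ASSUMPTION-4: The values $v_k$ are distinct, and no two rows of $Q$ are proportional. The latter holds under homophily, that is, when $Q_{kk}Q_{ll}>Q_{kl}^2$ for all $k\ne l$.

Let $\bar v=\sum_k\pi_kv_k$. Since $\vartheta_N/n\to\bar v$, the project is $(N,h^0)$ *socially desirable* [8] with probability tending to one when $c<\bar v$. If $c\le v_1$, everyone can afford an equal share. The range of interest is therefore $v_1<c<\bar v$.

Put $\mu_{km}=\pi_mQ_{km}$. A class $k$ agent has about $\mu_{km}\ln n$ neighbors of class $m$. Given $I_i$ with $z_i=k$, the classes of her neighbors are independent with law $\alpha_k=\mu_k/\sum_m\mu_{km}$. Under Assumption-4 the vectors $\alpha_k$ are distinct.

We call $z$ *balanced* if each class $k$ has $\pi_kn\pm n^{2/3}$ members. *Equilibrium* means Bayes–Nash equilibrium, possibly mixed (Appendix A.1).

## 4 Voluntary Mechanisms and the Cost of Bonuses

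### 4.1 Voluntary Mechanisms

**Definition 1.** A *voluntary mechanism* is a game with perfect recall in which each agent moves finitely often. Its rules may depend on $G$ and on chance, but not on $z$. Each action of agent $i$ carries a nonnegative amount known to her, an action of amount zero is always available, and $x_i$ is the sum of her amounts. The game ends with a funding decision $f\in\{0,1\}$ and bonuses $b_i\ge0$. Utilities and the *payout* are

$$u_i=f(\theta_i-x_i)+b_i,\qquad \mathrm{Pay}=\sum_i b_i+f\,(h^0-\chi)^+ .$$

This class contains the mechanisms of [7,8,20]. The payout counts all bonuses, whoever finances them, together with any direct subsidy. A rebate or a waived pledge counts as a bonus.

### 4.2 Fundable Value

The Kullback–Leibler divergence between Poisson vectors with means $\mu_k$ and $\mu_l$ is

$$D(k\|l)=\sum_m\Big(\mu_{km}\ln\frac{\mu_{km}}{\mu_{lm}}-\mu_{km}+\mu_{lm}\Big).$$

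Informally, about $n^{1-D(k\|l)}$ agents of class $l$ have a neighborhood that is typical of class $k$.

**Definition 2.** For $\delta\ge0$, the *fundable value* $\kappa(\delta)$ is given by

$$w_k(\delta)=\min\{v_l: D(k\|l)\le\delta\},\qquad \kappa(\delta)=\sum_k\pi_kw_k(\delta).$$

The function $\kappa$ is a nonincreasing, right-continuous step function that eventually equals $v_1$. Under Assumption-4 it equals $\bar v$ near $\delta=0$.

### 4.3 Equilibrium Analysis of Voluntary Mechanisms

**Theorem 1.** *Suppose Assumptions 1–3 hold, $0\le\delta<\delta'<1$, and $c>\kappa(\delta)$. Every equilibrium of every voluntary mechanism satisfies*

$$(c-\kappa(\delta))\Pr[f=1]\le (K+1)\,n^{\delta'-1}\,\mathbb E[\mathrm{Pay}]+o(1),$$

*where the $o(1)$ term depends on neither the mechanism nor the equilibrium. This holds even if the platform knows $G$ and all agents are aware.*

*Proof.* Step 0 describes a deviation, which Steps 1 and 2 use to bound utilities from below. Step 3 is a law of large numbers, and Step 4 compares utilities with the available surplus. Write $\Gamma=n^{\delta'}$ and $\mathrm{loss}_i=f(x_i-\theta_i)^+$.

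**Step 0:** An agent of value $v$ can *cap* any strategy. She follows it until it would take her total above $v$, and chooses amount zero from then on. If the uncapped play ends with $x_i\le v$, the two plays coincide. Otherwise the capped play gives her at least zero. So she earns at least $f(v-x_i)^+$, where $f$ and $x_i$ refer to the uncapped play.

**Step 1:** Capping the equilibrium strategy is not profitable. Hence $\mathbb E[f(\theta_i-x_i)+b_i]\ge\mathbb E[f(\theta_i-x_i)^+]$, that is,

$$\mathbb E[\mathrm{loss}_i]\le\mathbb E[b_i].\tag{1}$$

**Step 2:** Fix $k$, and choose $l$ with $D(k\|l)\le\delta$ and $v_l=w_k(\delta)$. Let $z^{i\to k}$ be $z$ with its $i$th entry set to $k$. Define

$$L_i=\frac{\Pr[z^{i\to k},G]}{\Pr[z^{i\to l},G]}=\frac{\pi_k}{\pi_l}\prod_{j\in N_i}\frac{p_{kz_j}}{p_{lz_j}}\prod_{j\notin N_i\cup\{i\}}\frac{1-p_{kz_j}}{1-p_{lz_j}},\qquad \bar L_i=\min(L_i,\Gamma).$$

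When $z_i=k$, agent $i$ may play her class $l$ strategy capped at $v_k$. The uncapped version produces the equilibrium outcome of the state $(z^{i\to l},G)$. Therefore

$$\begin{aligned}\mathbb E[\mathbf 1_{z_i=k}u_i]&\ge\mathbb E[\mathbf 1_{z_i=l}L_i\,f(v_k-x_i)^+]\\&\ge(v_k-v_l)\,\mathbb E[\mathbf 1_{z_i=l}\bar L_if]-\Gamma\,\mathbb E[\mathrm{loss}_i].\end{aligned}\tag{2}$$

The second line uses $L_i\ge\bar L_i$ and then $(v_k-x)^+\ge v_k-v_l-(x-v_l)^+$.

**Step 3:** Let $F_k=\sum_{i:z_i=l}\bar L_i$. We claim that $\mathbb E|F_k-\pi_kn|=o(n)$. For $z_i=l$, a change of measure gives

$$\mathbb E[\bar L_i\mid z]=\frac{\pi_k}{\pi_l}\,\mathbb E[\min(1,\Gamma/L_i)\mid z^{i\to k}].\tag{3}$$

This is bounded, so unbalanced vectors $z$ contribute $o(n)$.

Now condition on a balanced $z$. Under $z^{i\to k}$, the variable $\ln L_i$ is a sum of independent terms, with mean $(D(k\|l)+o(1))\ln n$ and variance $O(\ln n)$. Since $D(k\|l)<\delta'$, Chebyshev's inequality gives $L_i\le\Gamma$ with probability $1-o(1)$. By (3), $\mathbb E[F_k\mid z]=(\pi_k+o(1))n$.

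Still given $z$, the variables $\bar L_i$ and $\bar L_j$ share only the edge indicator $G_{ij}$. Put $V_{ij}=\operatorname{Var}(\mathbb E[\bar L_i\mid G_{ij}])$. Conditional independence gives $\operatorname{Cov}(\bar L_i,\bar L_j)\le(V_{ij}+V_{ji})/2$. Since the edges are independent, Bessel's inequality gives $\sum_jV_{ij}\le\operatorname{Var}\bar L_i$. Hence

$$\operatorname{Var}(F_k\mid z)\le2\sum_{i:z_i=l}\mathbb E[\bar L_i^2\mid z]\le2\Gamma\,\mathbb E[F_k\mid z]=o(n^2),$$

which proves the claim.

**Step 4:** Sum (2) over $i$ and $k$, and apply (1) and Step 3:

$$\sum_i\mathbb E[u_i]\ge n(\bar v-\kappa(\delta))\Pr[f=1]-K\Gamma\,\mathbb E[\mathrm{Pay}]-o(n).$$

On the other hand, $\sum_iu_i\le f(\vartheta_N-h^0)+\mathrm{Pay}$, so

$$\sum_i\mathbb E[u_i]\le n(\bar v-c)\Pr[f=1]+\mathbb E[\mathrm{Pay}]+o(n).$$

Comparing the two bounds proves the theorem. ∎

**Explanation:** High value agents can hide behind the few low value agents who resemble them. To prevent this, a mechanism must make those few overpay, and by (1) it must then compensate them. For constant $Q$ we have $\kappa(0)=v_1$, and Theorem 1 becomes a version of the impossibility result of [14].

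## 5 Embedding Homophily in REPPM: REPP-H

In this section Assumptions 1–4 hold, $\delta\in(0,1]$, $v_1<c<\kappa(\delta)$, and $B\in(0,1]$. We write $w_k=w_k(\delta)$ and take $n$ large.

### 5.1 The Ask Game

**Prices.** For $y\in\mathbb R^K$ let $|y|=\sum_my_m$, and define the boxes

$$\mathcal B_k(r)=\{y:\|y-\mu_k\ln n\|_\infty\le r\ln n\}.$$

Fix $r>0$, independent of $n$, small enough that the following hold.

- (R1) The boxes $\mathcal B_k(2r)$ are disjoint. Each $y\in\mathcal B_k(2r)$ satisfies $|y|\ge r\ln n$ and $\|y/|y|-\alpha_l\|_\infty\ge r$ for all $l\ne k$.
- (R2) $D(k\|l)-2r\sum_m|\ln(\mu_{km}/\mu_{lm})|>\delta$ whenever $v_l<w_k$.

This is possible because the $\alpha_k$ are distinct, and because $v_l<w_k$ implies $D(k\|l)>\delta$.

The *price* of $y$ is $P(y)=w_k$ if $y\in\mathcal B_k(r)$, and $P(y)=v_1$ if $y$ lies in no such box. Let

$$O_l=\bigcup_{k:\,w_k>v_l}\mathcal B_k(2r),\qquad \rho(l,s)=n^{-2}+\Pr[\mathrm{Multinomial}(s,\alpha_l)\in O_l].$$

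The set $O_l$ is where a class $l$ agent risks being overcharged:

$$y\notin O_l\ \text{ and }\ \|y'-y\|_\infty\le1\quad\Longrightarrow\quad P(y')\le v_l.\tag{4}$$

**Constants.** Fix $\epsilon_0>0$ with $4\epsilon_0<v_1$ and $c+3\epsilon_0<\kappa(\delta)$. Put

$$\Lambda=\lceil\ln^2n\rceil,\qquad \zeta=\frac1{\ln n},\qquad \beta=\frac B{2n^2},\qquad \omega=\frac{h^0}{\lceil h^0\Lambda^2\rceil}.$$

Let $X$ be the set of positive multiples of $\omega$ that are at most $v_K$. Let $\nu=\zeta\lfloor h^0/(2v_K)\rfloor/(n|X|)$, so that $1/\nu=O(\ln^5n)$.

**Rules.** Each aware agent $j$ submits a *report* $(k_j,S_j)$, consisting of a class and a list of agents she has referred. The report is *truthful* if it equals $(z_j,N_j)$.

1. An agent is *active* if she can be reached from agent 1 along the lists. For active $j$, let $Y_j\in\mathbb Z^K$ count, by reported class, the active agents who list $j$.

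2. An active agent $j$ has the *discount*
$$\Delta_j=\epsilon_0\big(1+\min(1,|S_j|/\Lambda)+\mathrm{sc}_j\big)\in[\epsilon_0,3\epsilon_0].$$
Here $\mathrm{sc}_j=0$ if $S_j$ is empty. Otherwise $\mathrm{sc}_j=1-\frac12\|\alpha_{k_j}-\mathbf e_m\|_2^2$, where $m$ is the class reported by agent $\min S_j$ and $\mathbf e_m$ is the $m$th unit vector.

3. With probability $1-\zeta$ there is a *real run*. If $\sum_{j\text{ active}}(P(Y_j)-\Delta_j)<h^0$, nobody is asked to contribute. Otherwise, since $c>v_1$, there is a unique $\phi\in(0,1]$ for which the amounts
$$v_1-\Delta_j+\phi\,(P(Y_j)-v_1)\tag{5}$$
of the active agents sum to $h^0$. Round each up or down to a multiple of $\omega$, by a fixed rule that preserves the sum. The result is the *ask* $a_j\in X$, and $a_j<P(Y_j)$.

4. With probability $\zeta$ there is a *drill* instead. A uniformly random set of $\lfloor h^0/(2v_K)\rfloor$ agents is drawn from $N$, and each aware member receives a uniformly random ask from $X$.

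5. An agent sees only her own ask and is not told whether the run is real. She contributes either the ask or nothing. The project is funded if and only if $\chi\ge h^0$.

6. In a drill, each contributor $j$ receives a *refund bonus*. It equals $\beta$ if $\delta=1$, and $\beta+3v_K\,\rho(k_j,|S_j|)/\nu$ if $\delta<1$.

A drill never reaches the target. In a real run, a single refusal stops the project.

A *response rule* specifies which asks in $X$ an agent accepts. If $\delta=1$, we call it *compliant* when it accepts every ask up to her value. If $\delta<1$, we call it compliant when it accepts every ask.

### 5.2 Impact of Referrals in the Ask Game

In this subsection, the aware agents are exactly the component of agent 1 in $G$. Agents choose their reports and response rules independently given their information. An agent's payoff is $f(\theta_i-x_i)$ plus her refund bonus.

Call $I_i$ *regular* if $1\le|N_i|\le\Lambda$. Let $Y_i^*$ count the neighbors of $i$ by true class, and let $Y_j^{-i}$ be the same count for $j$ in the graph $G-i$. Let $\mathcal E_i$ be the event that all of the following hold.

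- (E1) No agent has more than $\Lambda$ neighbors.
- (E2) One component $C$ of $G-i$ contains $N_i$ and, if $i\ne1$, agent 1.
- (E3) The sum of $w_{z_j}$ over the agents $j\in C$ with $Y_j^{-i}\in\mathcal B_{z_j}(r/2)$ is at least $(c+3\epsilon_0)n$.
- (E4) $Y_i^*\notin O_{z_i}$. If $\delta=1$, then also $Y_j^{-i}\notin O_{z_j}$ for all $j\neq i$.

**Lemma 1.** *There is a constant $\gamma\in(0,1)$ such that, for large $n$:*

*(a) $\rho(l,s)\le n^{-\gamma}$ for all $l,s$, and $\mathbb E[\rho(z_i,|N_i|)]\le n^{-\delta-\gamma}$.*

*(b) $\Pr[N_i=\emptyset]\le n^{-\gamma}$. Condition (E1) fails with probability at most $n^{-3}$, both unconditionally and given any regular $I_i$.*

*(c) $\Pr[\mathcal E_i\mid I_i]\ge1-n^{-\gamma}$ for every regular $I_i$.*

The proof is in Appendix A.2. By (a), every refund bonus is $O(n^{-\gamma}\ln^5n)$.

**Lemma 2.** *Let $I_j$ be regular. Suppose that, given $I_j$, the probability that $j$ is aware and at least two of her neighbors report untruthfully is at most $n^{-2}$. If $j$ reports truthfully, each of her optimal response rules is compliant.*

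*Proof.* Fix $x\in X$. By Lemma 1(c), $j$ is aware with probability at least $1/2$. So she receives the ask $x$ in a drill with probability at least $\nu/2$. Refusing always gives her zero. If $x\le\theta_j$, accepting loses nothing in a real run and earns a bonus in a drill, so it is strictly better.

Now let $\delta<1$ and $x>\theta_j$, and write $\rho=\rho(z_j,|N_j|)$. If $j$ is active, so are all her neighbors, because she lists them. If at most one of them is untruthful, then $\|Y_j-Y_j^*\|_\infty\le1$. By (4), she receives the ask $x$ in a real run with probability at most

$$\Pr[Y_j^*\in O_{z_j}\mid I_j]+n^{-2}=\rho.$$

Accepting $x$ therefore gains at least $(\nu/2)(3v_K\rho/\nu)-v_K\rho>0$. ∎

**Lemma 3.** *Let $I_i$ be regular.*

*(a) Suppose $\mathcal E_i$ holds, all other aware agents are truthful and compliant, and $i$ is truthful. Then in a real run $i$ is asked for less than $\theta_i$, and the project is funded if she accepts.*

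*(b) Suppose that, given $I_i$, all other aware agents are truthful and compliant with probability at least $1-2n^{-\gamma}$. Then reporting truthfully and accepting every ask is strictly better for $i$ than any untruthful report with any response rule.*

*Proof.* Let $\mathcal G$ be the event that $\mathcal E_i$ holds and all other aware agents are truthful and compliant. Write $k=z_i$. Consider a real run on $\mathcal G$ in which $i$ reports $(l,S)$. For now, exclude the case where $i=1$ and $S=\emptyset$.

By (E2), the active set is $C\cup\{i\}$. We have $Y_i=Y_i^*$, and $\|Y_j-Y_j^{-i}\|_\infty\le1$ for $j\in C$. By (E3), asks are issued. Every other agent accepts, by compliance and, when $\delta=1$, by (E4) and (4). Also $a_i<P(Y_i^*)\le\theta_i$. This proves (a).

The report of $i$ affects only her own discount and the prices and discounts of her neighbors. Now

$$\phi=\frac{h^0-\sum_j(v_1-\Delta_j)}{\sum_j(P(Y_j)-v_1)},$$

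with both sums over the active agents. The denominator is at least the numerator, which is at least $(c-v_1)n$. So her report moves $\phi$ by $O(\Lambda/n)$.

Let $\Delta^*(l,S)$ be her discount computed from the *true* class of agent $\min S$. On $\mathcal G$ this is her actual discount. By (5), the truthful choice beats $(l,S)$, with any response, by at least

$$\Delta^*(k,N_i)-\Delta^*(l,S)-O(\Lambda^{-2}).\tag{6}$$

This also holds in the excluded case. There the deviation yields zero, while the truthful choice yields at least $\Delta^*(k,N_i)-\omega$.

Given $I_i$, the class of $\min S$ has law $\alpha_k$ for every nonempty $S\subseteq N_i$. So the expected score in $\Delta^*$ is the same for all nonempty lists, and reporting $l$ in place of $k$ lowers it by $\frac12\|\alpha_k-\alpha_l\|_2^2$. A shorter list loses at least $\epsilon_0/\Lambda$ in the length term. Hence every untruthful report satisfies

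$$\mathbb E[\Delta^*(k,N_i)-\Delta^*(l,S)\mid I_i]\ge\epsilon_0/\Lambda.$$

The complement of $\mathcal G$ has conditional probability at most $3n^{-\gamma}$, and payoffs are bounded. Allowing also for refund bonuses, the expected advantage of the truthful choice is at least

$$(1-\zeta)\epsilon_0/\Lambda-O(\Lambda^{-2})-O(n^{-\gamma}\ln^5n)>0.\qquad∎$$

### 5.3 The REPP-H Mechanism

REPP-H has three more parameters, $\lambda$, $\eta$ and $T$, which are fixed below. On becoming aware, agent $i$ submits a sealed message containing:

- her referrals $M_i\subseteq N_i$;
- a *declared class* $k_i^0$;
- reports $(k_i^t,S_i^t)$ for rounds $t=1,\dots,T$, with $S_i^t\subseteq M_i$.

The platform notifies the members of $M_i$ and reveals nothing else, not even the sender or the timing. When referrals have stopped, it runs one of two branches.

**Main branch (probability $1-\lambda$).** A uniformly random round $t$ is announced, and the ask game is played with the reports of that round.

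Say that an aware agent $i$ *strays* in round $t$ if $1\le|M_i|\le\Lambda$ and $(k_i^t,S_i^t)\ne(k_i^0,M_i)$. If a drill occurs, every aware agent $i$ receives a *referral bonus* $\beta|M_i|$. She also receives a *consistency bonus* $\eta$, unless she strays in the earliest of the $T$ rounds in which anyone strays.

**Calibration branch (probability $\lambda$).** Put

$$d=\frac{v_1}{v_K},\qquad \hat a_k=\frac d{1+d}\,v_k,\qquad \hat a=\frac{h^0-\hat a_1}{n-1},$$

so that $\hat a_k<v_1<\hat a<v_K$. A uniformly random *target* in $N$ is announced. If she is aware and declared $k$, she is asked for $\hat a_k$ with probability $(v_k/v_K)^d$. Otherwise she is not asked. Every other aware agent is asked for $\hat a$.

Responses are sealed, and the project is funded if and only if $\chi\ge h^0$. This happens exactly when all $n$ agents contribute. If the project fails, each contributor other than the target receives $\beta$.

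**Parameters.** The function $v\mapsto v^d(\theta-\frac d{1+d}v)$ has derivative $dv^{d-1}(\theta-v)$. So the positive quantity $(v_l/v_K)^d(v_k-\hat a_l)$ is uniquely maximized at $l=k$. Let $g>0$ be the least amount by which it falls when $l\neq k$. Let $p_0>0$ be the least probability of any state $(z,G)$. Set

$$U=2v_K+1,\quad \lambda=\frac{\zeta\beta}{8U},\quad \eta=\min\Big(\frac\beta2,\frac{\lambda p_0g}{2n}\Big),\quad \xi=\frac{p_0}{n^4},\quad T=\Big\lceil\frac U{\zeta\eta\xi}\Big\rceil.$$

Payoffs in the ask game and in the calibration branch lie in $[-v_K,v_K+1]$, an interval of length $U$.

### 5.4 Equilibrium Analysis of REPP-H

**Theorem 2.** *Suppose Assumptions 1–4 hold, $\delta\in(0,1]$, and $v_1<c<\kappa(\delta)$. For all sufficiently large $n$ and every $B\in(0,1]$, REPP-H is a finite voluntary mechanism. It funds the project exactly when $\chi\ge h^0$, and it pays bonuses only when the project is not funded. It has an equilibrium, and every equilibrium satisfies*

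$$\Pr[f=1]\ge1-2/\ln n.$$

*If $\delta=1$, then $\mathrm{Pay}\le B$ however the agents behave. If $\delta<1$, then $\mathbb E[\mathrm{Pay}]\le n^{1-\delta}$ in every equilibrium.*

*Proof.* The structural claims follow from the rules, and a finite game has an equilibrium. Fix any equilibrium. Step 0 shows that agents refer all their neighbors, and Step 1 that they declare their true classes. Steps 2 to 4 form an induction over the rounds. Step 5 bounds the funding probability and the payout. Note that whether an agent becomes aware does not depend on her own plan.

**Step 0:** Suppose that, given $I_i$, agent $i$ is aware with positive probability. Take a plan with $M_i\ne N_i$, replace $M_i$ by $N_i$, and change nothing else.

Active sets depend only on the lists $S_j^t$, so any newly aware agent is inactive in every round. The payoff of $i$ in each ask game is therefore unchanged. Conditional on being aware, she gains at least

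$$(1-\lambda)\zeta(\beta-\eta)-\lambda U>0.$$

Hence, almost surely, every aware agent refers all her neighbors, and the aware agents form the component of agent 1.

**Step 1:** In the calibration branch, an aware class $K$ agent other than the target contributes. Doing so gives her $v_K-\hat a>0$ or $\beta>0$, while refusing gives zero.

Let $N_i\ne\emptyset$, and suppose $i$ is the target. Given $I_i$, with probability at least $p_0$ all other agents have class $K$ and form a clique. So all agents are aware and all the others contribute with some probability $p\ge p_0$, which does not depend on $k_i^0$.

Declaring $l$ and accepting gives her $p\,(v_l/v_K)^d(\theta_i-\hat a_l)$, and refusing gives zero. Replacing a false declaration by the true one, and accepting as the target, therefore gains at least $\lambda p_0g/n>\eta$. The only other effect is on her consistency bonus. Thus $k_i^0=z_i$.

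It follows that an aware agent with regular information strays in a round exactly when her report in that round is untruthful.

**Step 2:** We prove by induction on $t$ that agents with regular information use only plans that are truthful and compliant in round $t$. Assume this for all earlier rounds. Let $H_i$ be the event that $i$ is aware and some other agent strays in round $t$.

Suppose a regular $I_i$ uses a plan that is untruthful in round $t$. Since nobody strays earlier, this plan forfeits the consistency bonus whenever $i$ is aware. Correcting the round $t$ report restores that bonus on $H_i$. It affects her ask game payoff only if round $t$ is drawn. Optimality requires $\zeta\eta\Pr[H_i\mid I_i]\le U/T$, so

$$\Pr[H_i\mid I_i]\le\xi\quad\text{for every regular }I_i\text{ that uses such a plan.}\tag{7}$$

**Step 3:** By (7), the probability that $i$ and some other agent both stray in round $t$ is at most $\xi$. So two or more agents stray with probability at most $n\xi$. Every $I_j$ has probability at least $p_0$, so given $I_j$ this probability is at most $n\xi/p_0=n^{-3}$.

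If $j$ is aware and (E1) holds, all her neighbors are aware and have regular information. By Lemma 1(b), the hypothesis of Lemma 2 holds for every regular $I_j$, since $2n^{-3}\le n^{-2}$. The round $t$ response rule matters only in the round $t$ ask game. Hence every plan that is used by a regular $I_j$ and is truthful in round $t$ is also compliant in that round.

**Step 4:** Suppose again that a regular $I_i$ uses a plan that is untruthful in round $t$. On $\mathcal E_i\setminus H_i$, all other aware agents have regular information and are truthful in round $t$. By Step 3 they are also compliant. By (7) and Lemma 1(c), this event has conditional probability at least $1-2n^{-\gamma}$.

By Lemma 3(b), switching to the truthful report and accepting every ask in round $t$ strictly raises her ask game payoff. The switch cannot lower her consistency bonus, which she was already forfeiting. This contradicts optimality. Together with Step 3, it completes the induction.

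**Step 5:** With probability at least $1-3n^{-\gamma}$, the information $I_1$ is regular and $\mathcal E_1$ holds. By Lemma 3(a), a real run then funds the project, whichever round is drawn. Thus

$$\Pr[f=1]\ge(1-\lambda)(1-\zeta)(1-3n^{-\gamma})\ge1-2/\ln n.$$

Apart from the terms involving $\rho$, each agent receives at most $(n+1)\beta$ in any play. These bonuses total at most $B$, which settles the case $\delta=1$.

Let $\delta<1$. Under (E1), each aware agent is truthful or has no neighbors, and $\rho(l,0)$ does not depend on $l$. Lemma 1 gives

$$\mathbb E[\mathrm{Pay}]\le B+\frac{3v_K}{\nu}\,n\,(n^{-\delta-\gamma}+n^{-3})\le n^{1-\delta}.\qquad∎$$

**Explanation:** In a real run every contributor is pivotal, so nobody can free ride. When $\delta=1$, the network is informative enough that, with high probability, nobody in a real run is asked for more than her value. When $\delta<1$, some agents may be overcharged. Such an agent considers a drill likely enough that the refund bonus covers her risk. Paying for these risks is the cost that Theorem 1 shows to be unavoidable.

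## 6 The Homophily Threshold

**Corollary 1.** *Suppose Assumptions 1–4 hold and $v_1<c<\bar v$, where $c$ is not one of the finitely many values of $\kappa$. Let*

$$\delta^*=\min\{\delta\ge0:\kappa(\delta)<c\}.$$

*Then $\delta^*$ is positive and equals one of the divergences $D(k\|l)$.*

1. *If $\delta^*>1$, then for every $B>0$, REPP-H funds the project with probability $1-o(1)$ in every equilibrium and never pays more than $B$.*
2. *If $\delta^*<1$, then for every $\varepsilon>0$, REPP-H funds it with probability $1-o(1)$ in every equilibrium, with expected payout at most $n^{1-\delta^*+\varepsilon}$.*
3. *If $\delta^*<1$, then for every $\varepsilon>0$, any equilibrium of any voluntary mechanism with expected payout at most $n^{1-\delta^*-\varepsilon}$ funds it with probability $o(1)$.*

*Proof.* The function $\kappa$ equals $\bar v$ near zero and jumps only at the divergences. For part 1, apply Theorem 2 with $\delta=1$. For part 2, apply it with $\delta$ slightly below $\delta^*$. For part 3, apply Theorem 1 with $\delta=\delta^*$ and $\delta'$ slightly above $\delta^*$. ∎

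In particular, let $D_{\min}=\min_{k>l}D(k\|l)$. If $D_{\min}>1$, then $\kappa(1)=\bar v$, and every project with $v_1<c<\bar v$ can be funded on an arbitrarily small budget. If $D_{\min}<1$, projects with $c$ close to $\bar v$ cannot.

**Two Classes:** Let $\pi_1=\pi_2=\frac12$, $Q_{11}=Q_{22}=a$ and $Q_{12}=b<a$. For every $c\in(v_1,\bar v)$,

$$\delta^*=\frac{a-b}2\ln\frac ab .$$

For $(a,b)=(1.5,0.2)$ we get $\delta^*\approx1.31$, so any budget suffices. Yet the mean degree is about $0.85\ln n$, so the network is disconnected with high probability. Exact recovery of the classes, which needs $(\sqrt a-\sqrt b)^2\ge2$ [1], is also impossible.

For $(a,b)=(5,3)$ the network is connected with high probability. Here $\delta^*\approx0.51$, so bonuses of roughly $n^{0.49}$ are unavoidable.

## 7 Conclusion

In stochastic block networks with logarithmic degrees, one divergence decides whether referral crowdfunding with private values can run on negligible bonuses. When it cannot, the same divergence gives the exact exponent of the payout, which is still a vanishing fraction of the project's cost. Table 1 collects the results.

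| Regime | Mechanism | Payout | Funding probability, in every equilibrium |
|---|---|---|---|
| $\delta^*>1$ | REPP-H | at most any chosen $B>0$ | $1-o(1)$ |
| $\delta^*<1$ | REPP-H | at most $n^{1-\delta^*+\varepsilon}$ in expectation | $1-o(1)$ |
| $\delta^*<1$ | any voluntary | at most $n^{1-\delta^*-\varepsilon}$ in expectation | $o(1)$ |

*Table 1: Key results, under the hypotheses of Corollary 1.*

We have not determined whether an arbitrarily small budget suffices at $\delta^*=1$. REPP-H establishes what is possible and is not ready for deployment. It uses $T=e^{O(n^2\ln n)}$ rounds for fixed $B$, needs the model parameters, and relies on agents responding to very small incentives. Attaining the same threshold with a short mechanism, or against colluding neighbors, remains open.

## Appendix

### A.1 Equilibrium Definition

A *plan* specifies an agent's action in every situation she may face. In REPP-H it consists of her sealed message and her responses in every round and branch. A *strategy* assigns a distribution over plans to each $I_i$, and agents randomize independently. We say that $I_i$ *uses* a plan if it gives that plan positive probability. A strategy profile is a *Bayes–Nash equilibrium* if no agent, given any $I_i$, can raise her expected utility by changing her plan. No refinement is imposed.

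### A.2 Network Analysis: Proof of Lemma 1

Below, $\gamma'\in(0,1)$ is a sufficiently small constant. The lemma then holds with $\gamma=\gamma'/3$.

**Balance.** By Hoeffding's inequality, $z$ is balanced except with probability $e^{-\Omega(n^{1/3})}$. The same holds given any regular $I_i$. Indeed, $i$ has at most $\Lambda$ neighbors, and the classes of her non-neighbors are independent with a law within $O(\ln n/n)$ of $\pi$.

Given $z$, the graph $G-i$ is independent of $N_i$. So the estimates on $G-i$, and the unconditional estimates, may be made for a fixed balanced $z$.

**Neighbor counts.** For such a $z$, the count vector $Y$ of a class $l$ agent, in $G$ or in $G-i$, has independent binomial coordinates with means $(\mu_{lm}+o(1))\ln n$. Chernoff's bounds give

$$\Pr[|Y|\ge\Lambda]\le2^{-\Lambda},\qquad\Pr[Y\notin\mathcal B_l(r/2)]\le n^{-\gamma'}.\tag{8}$$

Since $0\notin\mathcal B_l(r/2)$, and removing $i$ lowers a degree by at most one, this proves (b).

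Now let $w_k>v_l$ and $t_m=\ln(\mu_{km}/\mu_{lm})$. Then

$$\mathbb E[e^{t\cdot Y}]\le\exp\Big(\sum_m\mathbb E[Y_m](e^{t_m}-1)\Big)=n^{\sum_m(\mu_{km}-\mu_{lm})+o(1)}.$$

On $\mathcal B_k(2r)$ we have $t\cdot y\ge(t\cdot\mu_k-2r\|t\|_1)\ln n$. Markov's inequality yields $\Pr[Y\in\mathcal B_k(2r)]\le n^{-D(k\|l)+2r\|t\|_1+o(1)}$. By (R2),

$$\Pr[Y\in O_l]\le n^{-\delta-\gamma'}.\tag{9}$$

Since $\mathbb E[\rho(z_i,|N_i|)]=n^{-2}+\Pr[Y_i^*\in O_{z_i}]$, this proves the second claim of (a).

Every box in $O_l$ has $k\ne l$, because $w_l\le v_l$. By (R1), a $\mathrm{Multinomial}(s,\alpha_l)$ vector can lie in $O_l$ only if $s\ge r\ln n$ and some empirical frequency is off by at least $r$. By Hoeffding's inequality, this has probability at most $2Kn^{-2r^3}\le n^{-\gamma'}$. This proves the first claim of (a).

**Components.** Given $z$, the graph $G-i$ contains an Erdős–Rényi graph on $n-1$ vertices with edge probability $p=\min_{k,l}p_{kl}$. Count spanning trees in that graph. A fixed vertex lies in a component of size $s\le n/2$ with probability at most

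$$\binom n{s-1}s^{s-2}p^{s-1}(1-p)^{s(n-1-s)}\le\big(e\,np\,e^{-np/3}\big)^s.$$

The sum over $s\ge1$ is at most $n^{-\gamma'}$. So, except with that probability, a fixed vertex lies in a component of $G-i$ with more than $n/2$ vertices. There is at most one such component. A union bound over $N_i$ and agent 1 shows that (E2) holds, with $C$ equal to this component, except with probability $(\Lambda+1)n^{-\gamma'}$.

**Remaining conditions.** By (8) and the component bound, the expected number of agents $j\ne i$ who lie outside the large component or have $Y_j^{-i}\notin\mathcal B_{z_j}(r/2)$ is at most $2n^{1-\gamma'}$. By Markov's inequality, there are at most $n^{1-\gamma'/2}$ of them, except with probability $2n^{-\gamma'/2}$. Since $\sum_jw_{z_j}=(\kappa(\delta)+o(1))n$ and $\kappa(\delta)>c+3\epsilon_0$, condition (E3) follows.

Given $I_i$, the first part of (E4) fails with probability at most $n^{-\gamma'}$, by the multinomial bound. When $\delta=1$, the second part fails with probability at most $n\cdot n^{-1-\gamma'}$, by (9). Adding these failure probabilities to that of (E1) proves (c). ∎
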